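# Sharp bandwidth thresholds for the resistance distance on Gaussian random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the resistance distance between two fixed interior points $a,b$ in a fully connected Gaussian similarity graph with $n$ vertices and bandwidth $h\to0$. The other vertices are sampled from a continuous positive density $p$ on a compact, connected Lipschitz domain in $\mathbb R^N$. We show that $n$ times the resistance converges in probability to $1/p(a)+1/p(b)$ if and only if $nh^2\to\infty$ for $N=1$, $nh^2/\log n\to\infty$ for $N=2$, and $nh^N\to\infty$ for $N\ge3$. For $N\ge3$ the convergence is almost sure if $nh^N/\log\log n\to\infty$, and this is necessary when $nh^N$ is nondecreasing. For $N\ge 3$ we also treat smaller bandwidths. The resistance remains asymptotic to a sum of two local terms as long as $h\gg n^{-1/N}(\log n)^{-1/2}$. This second threshold is sharp: at and below it, a sufficiently deep density valley between $a$ and $b$ enters the limit law of the logarithm of the resistance, which we determine.

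## 1 Introduction

Many learning algorithms replace a sample by a similarity graph and then compare points through a distance on that graph. The resistance distance, which is proportional to the commute time of the random walk, is a common choice. It depends on all paths between two vertices, so one hopes for the following behavior.

> **Property (★):** A region of low density that separates two points makes their resistance distance large.

Radl, von Luxburg and Hein (2009) discovered that this can fail completely. For Gaussian weights with bandwidth $h\to0$, they proved that the rescaled resistance between $a$ and $b$ tends almost surely to $1/p(a)+1/p(b)$, provided that $h$ is at least a certain multiple of $(\log n)^{-1/2}$. Von Luxburg et al. (2014) relaxed the condition to $nh^{N+2}/\log n\to\infty$ on regular connected domains. For unweighted $\varepsilon$-graphs, flow arguments give the analogous limit if $n\varepsilon^N/\log n\to\infty$ for $N\ge3$, and if $n\varepsilon^3\to\infty$ for $N=2$ (von Luxburg et al., 2011, Theorem 3). All these results need degrees that grow faster than $\log n$. For sparser $\varepsilon$-graphs, Martinez-Arevalo and Mitsche (2025) bound the order of the largest resistance in the giant component, and Rupchin and Mucha (2026) study the planar case numerically.

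A Gaussian graph is connected for every bandwidth, so one can ask exactly when the degenerate limit holds and what replaces it. We study this for two fixed interior points and a continuous positive density on a connected Lipschitz domain. Theorem 3.2 gives the necessary and sufficient condition for convergence in probability in every dimension. It also gives the condition for almost sure convergence, whose necessity for $N\ge3$ assumes that $nh^N$ is nondecreasing. For $N\ge3$ we obtain the following picture.

| Bandwidth | Behavior of the rescaled resistance | Theorem |
|---|---|---|
| $nh^N\to\infty$ | converges in probability to $1/p(a)+1/p(b)$ | 3.2 |
| $nh^N\to\lambda_0\in(0,\infty)$ | converges in law to a sum of two independent local terms | 4.2 |
| $h\gg n^{-1/N}(\log n)^{-1/2}$ | is asymptotic in probability to a sum of two local resistances | 4.1 |
| $h=O(n^{-1/N}(\log n)^{-1/2})$ | on a logarithmic scale, detects deep enough valleys with positive probability | 4.3 |

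Thus for $N\ge3$, Property (★) can only return when the bandwidth is far below the typical distance between neighboring sample points.

Several ingredients come from earlier work. Bounding resistances by random paths is classical (Lyons and Peres, 2016), and detours around clusters of bad blocks appear in Antal and Pisztora (1996). Resistance bounds on percolation clusters go back to Grimmett et al. (1993); Martinez-Arevalo and Mitsche (2025) use random paths of good blocks in geometric graphs. The $\log\log n$ condition is the known one for pointwise strong consistency of kernel density estimates (Deheuvels, 1974; Devroye and Penrod, 1984). The principle that a percolation threshold governs a strongly disordered network is due to Ambegaokar et al. (1971), and Faggionato (2023) gives a rigorous treatment for bulk conductivity. The link between percolation and density clusters was developed for single linkage by Hartigan (1981) and Penrose (1995).

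## 2 General setup, definitions and notation

**General setup.** Let $\mathcal X\subset\mathbb R^N$ be the closure of a bounded, connected, open set with Lipschitz boundary. Let $P$ be a distribution on $\mathcal X$ whose density $p$ is continuous and positive on $\mathcal X$. We fix distinct interior points $a=X_1$ and $b=X_2$, and draw the *sample points* $X_3,X_4,\dots$ independently from $P$. The complete graph on $X_1,\dots,X_n$ carries the weights
$$k_h(u,v)=(2\pi h^2)^{-N/2}w(u,v),\qquad w(u,v)=\exp\big(-\|u-v\|^2/(2h^2)\big).$$
Its effective resistance between $a$ and $b$ is $r_{n,h}(a,b)$. The bandwidth $h=h(n)$ is deterministic and tends to $0$. These assumptions hold throughout.

Radl et al. (2009) do not assume connectedness, but for smaller bandwidths some such assumption is needed: a gap in the support that separates $a$ from $b$ forces $r_{n,h}(a,b)\ge n^{-2}h^Ne^{c/h^2}$.

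We write
$$\lambda=nh^N,\qquad \ell=\frac1{p(a)}+\frac1{p(b)},\qquad \gamma(h)=\begin{cases}1/h,&N=1,\\ \log(1/h),&N=2,\\ 1,&N\ge3.\end{cases}$$
The positive constants $c,C$ do not depend on $n$ or $h$ and may change from line to line. Balls $B(x,t)$ are closed. Definitions and estimates given for $a$ are also used for $b$.

**Resistance and energy.** We work with the weights $w$ and the energy
$$\mathcal E(f)=\sum_{\{u,v\}}w(u,v)(f(u)-f(v))^2 .$$
Let $R(u,A)$ be the corresponding resistance between a vertex $u$ and a nonempty vertex set $A\not\ni u$, and put $R=R(a,\{b\})$. Then
$$nr_{n,h}(a,b)=(2\pi)^{N/2}\lambda R.\tag{1}$$
The following facts are standard (Lyons and Peres, 2016, Chapter 2).

**Proposition 2.1 (Properties of the resistance).**

(i) *We have $R(u,A)=\max f(u)^2/\mathcal E(f)=\max\,(2f(u)-\mathcal E(f))$, where $f$ ranges over the nonzero functions vanishing on $A$.*

(ii) *The second maximum is attained by the unit current potential. It satisfies $0\le f\le f(u)=\mathcal E(f)=R(u,A)$ and $\sum_{x\notin A,\,y\in A}w(x,y)f(x)=1$.*

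(iii) *Adding vertices or increasing weights does not increase $R$. Hence $R$ is nonincreasing in $n$ and in $h$.*

Put $D_a=\sum_{i=3}^nw(a,X_i)$ and $d_n(a)=D_a/((2\pi)^{N/2}\lambda)$. Continuity of $p$ and Chernoff's inequality give
$$\mathbb P\big(|d_n(a)/p(a)-1|>\varepsilon\big)\le2e^{-c_\varepsilon\lambda}\tag{2}$$
once $h$ and $1/n$ are small in terms of $\varepsilon$. Test functions that are constant on the sample points give
$$\frac1{nr_{n,h}(a,b)}\le\frac{k_h(a,b)}n+\Big(\frac1{d_n(a)}+\frac1{d_n(b)}\Big)^{-1},\tag{3}$$
and $k_h(a,b)\to0$.

**Grids with bad cells.** For our bandwidths, some small regions may contain too few points. We now construct paths that avoid them.

Fix a connected open set $U\ni a,b$ whose closure lies in the interior of $\mathcal X$. For $s>0$, identify $z\in\mathbb Z^N$ with the *cell* $Q_z=s(z+[-\frac12,\frac12)^N)$, and let $z_u$ be the cell containing the point $u$. Write $|z|$ for the maximum norm, and call $z,z'$ adjacent if $|z-z'|=1$. Paths and components of cells refer to this adjacency.

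Let each cell of $\Lambda=\{z:sz\in U\}$ be *good* or *bad* at random, and call all other cells good. We assume that for every $k$,
$$\text{any $k$ cells at mutual distances at least 3 are all bad with probability at most }\eta^k.\tag{4}$$
A *bad cluster* is a component of the set of bad cells. Let $K_z$ be the bad cluster of $z$, with $K_z=\emptyset$ if $z$ is good. For $N\ge2$ and a bad cluster $K$, let $\widehat K$ be the complement of the infinite component of $\mathbb Z^N\setminus K$. It lies in the bounding box of $K$. A cell is *free* if it belongs to no $\widehat K$. In particular, free cells are good. Finally, put
$$\phi(z)=(1+|z|)^{1-N},\qquad V_y=\sum_{z\ne y}(1+|y-z|)^{N-1}\,\mathbf 1\{\#K_z\ge|y-z|\}.$$

**Lemma 2.2 (Paths of good cells).** *Let $N\ge2$. There are $c,C,\rho>0$, depending only on $U,a,b$, such that the following holds for all sufficiently small $s$ and $\eta$.*

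(i) *$\mathbb P(\#K_z\ge k)\le\eta^{ck}$, $\ \mathbb P(z\text{ is not free})\le C\eta^c$, and $\mathbb EV_y^2\le C\eta^c$.*

(ii) *The following is true with probability at least $1-C\eta^{c/s}$. For all free cells $x,x'$ with $sx\in B(a,\rho)$ and $sx'\in B(b,\rho)$, and every $\omega:\Lambda\to[0,\infty)$, there is a self-avoiding path $\Gamma$ of good cells in $\Lambda$ from $x$ to $x'$ with*
$$\sum_{y\in\Gamma}\omega(y)\le H(x)+H(x'),\qquad H(x):=C\sum_{y\in\Lambda}\phi(y-x)(1+V_y)\,\omega(y).\tag{5}$$

*Proof.* (i) At most $C^k$ connected sets of $k$ cells contain $z$. Each has at least $k/5^N$ cells at mutual distances at least $3$. This gives the first bound. If $z\in\widehat K$ and $\#K=k$, then $K$ has a cell within distance $k$ of $z$. Summing over $k$ gives the second bound. The third follows from the first by Minkowski's inequality.

(ii) Join $a$ to $b$ by a polygon in $U$, and choose $\rho$ so that its $4\rho$-neighborhood lies in $U$. By (i) and a union bound, with the stated probability every bad cluster has at most $\rho/(\sqrt Ns)$ cells. Fix such a configuration.

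Extend the polygon by two segments to a curve $\psi:[0,1]\to U$ from $sx$ to $sx'$ with Lipschitz constant at most $C$. Let $Z$ be uniform in the unit ball and put
$$\psi_Z(t)=\psi(t)+\rho\min(t,1-t)Z.$$
Suppose that $\psi_Z(t)\in Q_y$ with $t\le1/2$ and $y\ne x$. Then $j=\lceil t/s\rceil$ satisfies $j\ge c|y-x|$ and $\|\psi_Z(js)-sy\|\le Cs$. For a given $j$, the last event has probability at most $Cj^{-N}$. Summing over $j$, and treating $t\ge1/2$ in the same way, we get
$$\mathbb P_Z(\psi_Z\text{ meets }Q_y)\le C\big(\phi(y-x)+\phi(y-x')\big).$$

The cells met by $\psi_Z$ contain a path from $x$ to $x'$. Suppose that it meets a bad cluster $K$. Since $x$ and $x'$ are free, the cell before its first visit to $K$ and the cell after its last visit both lie outside $\widehat K$. The set of cells outside $\widehat K$ that are adjacent to $K$ is connected. This is Lemma 2 of Timár (2013), which applies because the cycles of our lattice are generated by cycles inside unit cubes. All cells of this set are good, so we can bypass $K$ through it. Repeat this until no bad cell remains, and erase loops.

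The resulting path $\Gamma$ stays in $\Lambda$. Each $y\in\Gamma$ is met by $\psi_Z$, or satisfies $1\le|y-z|\le\#K_z$ for some cell $z$ met by $\psi_Z$. Since $\phi(z-x)\le(1+|y-z|)^{N-1}\phi(y-x)$, it follows that
$$\mathbb P_Z(y\in\Gamma)\le C\big(\phi(y-x)+\phi(y-x')\big)(1+V_y).$$
So (5) holds on average over $Z$, and therefore for some $Z$. ∎

By the Cauchy–Schwarz inequality,
$$H(z_a)^2\le CS_a\|\omega\|_2^2,\qquad S_a:=\sum_{y\in\Lambda}\phi(y-z_a)^2(1+V_y^2).\tag{6}$$
We have $\sum_{y\in\Lambda}\phi(y-z_a)^2\le C\gamma(s)$. Hence part (i) and Markov's inequality give $\mathbb ES_a\le C\gamma(s)$ and $\mathbb P(S_a>C\gamma(s))\le C\eta^c$.

## 3 Convergence of the resistance distance

We first find the exact order of the deviation
$$\Delta_n=nr_{n,h}(a,b)-\frac1{d_n(a)}-\frac1{d_n(b)}.$$

**Theorem 3.1 (Order of the deviation from the inverse degrees).**

(i) *If $h$ is small enough and $\lambda$ is large enough, then $\Delta_n\le C\gamma(h)/\lambda$ except on an event of probability at most $Ce^{-c\lambda}$ for $N\ge2$, and at most $Ch^{-1}e^{-c\lambda}$ for $N=1$.*

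(ii) *Suppose that $\lambda\to\infty$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathbb P(\Delta_n\ge c_\varepsilon\gamma(h)/\lambda)\ge1-\varepsilon$ for all large $n$.*

For $N\ge2$ the failure probability in (i) contains no factor that grows with $n$. This is what allows degrees of smaller order than $\log n$.

*Proof.* Write $\gamma=\gamma(h)$ and $\nu_af=D_a^{-1}\sum_{i\ge3}w(a,X_i)f(X_i)$. Let $\mathcal E'$ be the energy of the edges between sample points.

(i) Take $s=h$. Call a cell of $\Lambda$ good if it contains at least $\lambda\min_{\mathcal X}p/4$ sample points. Chernoff's inequality, applied to the union of $k$ cells, gives (4) with $\eta=e^{-c\lambda}$.

Let $f$ be a function on the vertices, and let $f_z$ be its mean over the sample points in a good cell $z\in\Lambda$. Let $\omega(z)$ be the maximum of $|f_z-f_{z'}|$ over the good $z'\in\Lambda$ with $|z-z'|\le1$, and put $\omega=0$ on bad cells. Weights between adjacent cells are at least $c$, so Jensen's inequality gives $\|\omega\|_2^2\le C\lambda^{-2}\mathcal E'(f)$. For $N\ge2$, Lemma 2.2 and (6) show that with probability at least $1-Ce^{-c\lambda}$, the cells $z_a,z_b$ are good and
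$$(f_{z_a}-f_{z_b})^2\le C\gamma\lambda^{-2}\mathcal E'(f)\quad\text{for all }f.$$
For $N=1$, all cells are good with probability at least $1-Ch^{-1}e^{-c\lambda}$. The same bound then follows by summing over the $O(1/h)$ cells between $a$ and $b$.

Since $z_a$ is good, $D_a\ge c\lambda$. By Chernoff's inequality we may also assume $\sum_{i\ge3}w(a,X_i)^{1/2}\le C\lambda$. For $v\in Q_{z_a}$, the inequality $\|u-v\|^2\le\frac32\|u-a\|^2+3\|a-v\|^2$ gives
$$w(a,u)^2/w(u,v)\le Cw(a,u)^{1/2}.$$
Let $u$ range over all sample points, and $v$ over the $n_a\ge c\lambda$ sample points in $Q_{z_a}$. By Cauchy–Schwarz,
$$(\nu_af-f_{z_a})^2\le\frac{2\mathcal E'(f)}{(D_an_a)^2}\sum_{u,v}\frac{w(a,u)^2}{w(u,v)}\le C\lambda^{-2}\mathcal E'(f).$$
Consequently $(\nu_af-\nu_bf)^2\le C\gamma\lambda^{-2}\mathcal E'(f)$. Moreover,
$$(f(a)-\nu_af)^2\le D_a^{-1}\sum_{i\ge3}w(a,X_i)(f(a)-f(X_i))^2,$$
and likewise at $b$. These three bounds involve disjoint sets of edges. Cauchy–Schwarz therefore gives
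$$(f(a)-f(b))^2\le\big(D_a^{-1}+D_b^{-1}+C\gamma\lambda^{-2}\big)\mathcal E(f),$$
and the claim follows from (1).

(ii) Put $\rho_0=\|a-b\|/2$. Choose $g:\mathbb R^N\to[0,1]$ that equals $1$ on $B(a,h)$, vanishes outside $B(a,\rho_0)$, and satisfies
$$\operatorname{Lip}(g)\le\frac C{h\gamma},\qquad\int\|\nabla g\|^2\le\frac{Ch^{N-2}}\gamma .$$
As a function of $\|x-a\|$, take $g$ linear on $[h,\rho_0]$ if $N=1$, logarithmic on $[h,\rho_0]$ if $N=2$, and linear on $[h,2h]$ if $N\ge3$. Since $\int(g(u+x)-g(u))^2du\le\|x\|^2\int\|\nabla g\|^2$, we have
$$\mathbb E\,\mathcal E(g)\le Cn^2h^{N+2}\int\|\nabla g\|^2+C\lambda/\gamma^2+w(a,b)\le C\lambda^2/\gamma .$$
With probability tending to one, $c\lambda\le D_a,D_b\le C\lambda$ and $\nu_ag\ge c$. Also $\nu_bg\le ne^{-\rho_0^2/(2h^2)}/D_b\to0$ in probability.

For $t>0$, put $f=tg$ on the sample points, $f(a)=t\nu_ag+1/D_a$ and $f(b)=t\nu_bg-1/D_b$. The edges from $a$ to the sample points have energy
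$$\frac1{D_a}+t^2\sum_{i\ge3}w(a,X_i)(g(X_i)-\nu_ag)^2.$$
This can only increase if $\nu_ag$ is replaced by $g(a)$. By Proposition 2.1(i),
$$R\ge\frac1{D_a}+\frac1{D_b}+2t(\nu_ag-\nu_bg)-t^2\mathcal E(g)-w(a,b)\Big(t+\frac1{D_a}+\frac1{D_b}\Big)^2 .$$
With probability at least $1-\varepsilon/2$ we have $\mathcal E(g)\le C\lambda^2/(\varepsilon\gamma)$. Take $t=\theta\varepsilon\gamma/\lambda^2$ with a small constant $\theta$. The third and fourth terms then contribute at least $c_\varepsilon\gamma/\lambda^2$. The last term is $O(w(a,b)\gamma^2/\lambda^2)=o(\gamma/\lambda^2)$. ∎

We can now decide for which bandwidths
$$nr_{n,h}(a,b)\longrightarrow\frac1{p(a)}+\frac1{p(b)}.\tag{7}$$

**Theorem 3.2 (Sharp conditions for the degenerate limit).**

(i) *The convergence (7) holds in probability if and only if*
$$nh^2\to\infty\ \ (N=1),\qquad nh^2/\log n\to\infty\ \ (N=2),\qquad nh^N\to\infty\ \ (N\ge3).\tag{8}$$

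(ii) *For $N\le2$, condition (8) also implies almost sure convergence. For $N\ge3$, the convergence is almost sure if $nh^N/\log\log n\to\infty$.*

(iii) *If $N\ge3$, $nh^N$ is nondecreasing and (7) holds almost surely, then $nh^N/\log\log n\to\infty$.*

For $N\ge3$ these are the conditions for consistency of the density estimates $d_n(a)$ and $d_n(b)$. The rest of the graph imposes no further restriction.

*Proof.* (i) Condition (8) is equivalent to $\lambda/\gamma(h)\to\infty$. For $N=2$, note that $\log(1/h)$ and $\log n$ are comparable when $n^{-1}\le h\le n^{-1/4}$; above this range both quotients are large, and below it both are small. Sufficiency now follows from (2), (3) and Theorem 3.1(i).

If (8) fails, pass to a subsequence on which $\lambda/\gamma(h)$ is bounded and $\lambda$ either tends to infinity or is bounded. In the first case, (2) and Theorem 3.1(ii) rule out (7).

In the second case, fix a large $k$. With probability at least $c_k>0$, the ball $B(a,kh)$ contains no sample point. Given this event, the mean of $d_n(a)$ is at most $C\int_{\|x\|>k}e^{-\|x\|^2/2}dx\le1/(6\ell)$. So $d_n(a)\le1/(3\ell)$ with probability at least $c_k/2$. On that event, (3) gives $nr_{n,h}(a,b)\ge2\ell$ for large $n$.

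(ii) For $N\le2$, the failure probabilities in (2) and Theorem 3.1(i) are summable under (8).

Let $N\ge3$ and $\varepsilon\in(0,1)$. The same estimates, together with (3), give
$$\mathbb P\big(|nr_{n,h}(a,b)/\ell-1|>\varepsilon\big)\le Ce^{-c_\varepsilon nh^N}$$
for all pairs $(n,h)$ with $h\le h_\varepsilon$ and $nh^N$ large. Apply this to the grid pairs $n_j=\lceil(1+\varepsilon)^j\rceil$, $h_i=(1+\varepsilon)^{-i}$ that satisfy $h_i\le h_\varepsilon$ and $n_jh_i^N\ge(2/c_\varepsilon)\log j$. For each $j$, the probabilities sum over $i$ to $O(j^{-2})$. So almost surely only finitely many of these events occur.

Suppose that $n_j\le n<n_{j+1}$ and $h_{i+1}<h(n)\le h_i$. Since $\log j\sim\log\log n$, both $(n_j,h_{i+1})$ and $(n_{j+1},h_i)$ are among our grid pairs when $n$ is large. By Proposition 2.1(iii), $R$ lies between its values at these two pairs. Their values of $nh^N$ differ by a factor of at most $(1+\varepsilon)^{N+2}$. Now use (1) and let $\varepsilon\to0$ along a sequence.

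(iii) Write $\lambda_n=nh(n)^N$. By (i), $\lambda_n\to\infty$. Suppose that $\lambda_k\le A\log\log k$ for some $A$ and infinitely many $k$. For such a $k$, let $q=\lceil\log^2k\rceil$, and let $I$ be the set of powers of $q$ in $[\sqrt k,k]$. Then
$$c\log k/\log\log k\le\#I\le\log k,\qquad\lambda_n\le A\log\log k\quad(n\in I).$$
For $n\in I$, split $d_n=d_n'+d_n''$, where $d_n'$ collects the indices $i\le n/q$. The expectation of $\sum_{n\in I}(d_n'(a)+d_n'(b))$ is at most $C\#I/q$, which tends to $0$ as $k\to\infty$.

Let $\alpha$ be the standard Gaussian measure of the unit ball, and let $\varepsilon\in(0,1)$. The events
$$F_n=\{d_n''(x)\le(1-\varepsilon\alpha/2)\,p(x)\text{ for }x=a,b\},\qquad n\in I,$$
are independent. To bound their probabilities, put $B=B(a,h(n))\cup B(b,h(n))$ and sample instead from the density
$$\tilde p=\frac{p\,(1-\varepsilon\mathbf 1_B)}{1-\varepsilon P(B)}.$$
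Then $d_n''(x)$ has mean $(1-\varepsilon\alpha)p(x)+o(1)$ and variance $O(1/\lambda_n)$. So $F_n$ has probability at least $1/2$ under $\tilde p$ when $k$ is large. Since $p\ge(1-\varepsilon P(B))\tilde p$, we get
$$\mathbb P(F_n)\ge\tfrac12(1-\varepsilon P(B))^n\ge\tfrac12e^{-C\varepsilon\lambda_n}\ge\tfrac12(\log k)^{-1/2},$$
provided that $\varepsilon$ is small in terms of $A$.

Hence some $F_n$ with $n\in I$ occurs with probability tending to one. By (3), with probability tending to one there is $n\ge\sqrt k$ with $nr_{n,h}(a,b)\ge(1+\varepsilon\alpha/4)\ell$. This contradicts almost sure convergence. ∎

## 4 The resistance distance for smaller bandwidths

From now on $N\ge3$. The failure of (7) does not yet mean that the resistance carries global information. To make this precise, we define the *local resistance*
$$R_a^\delta=R\big(a,\{\text{vertices outside }B(a,\delta)\}\big).$$
It depends only on the edges with an endpoint in $B(a,\delta)$. We also put
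$$\beta=\frac1{2h^2n^{2/N}}=\frac12\lambda^{-2/N}.$$

**Theorem 4.1 (Locality of the resistance distance).** *Let $N\ge3$, and let $\delta=\delta(n)\to0$ satisfy $\log(n\delta^N)/\beta\to+\infty$. Then*
$$\frac{R}{R_a^\delta+R_b^\delta}\longrightarrow1\quad\text{in probability.}$$

Such radii exist exactly when $hn^{1/N}\sqrt{\log n}\to\infty$, and then $\delta=n^{-1/(2N)}$ is one choice. In this whole range, short-circuiting everything outside two shrinking balls changes the resistance by a negligible fraction.

*Proof.* We omit the superscript $\delta$.

*Lower bound.* Let $f_a,f_b$ be the unit current potentials for $R_a,R_b$. Their supports are disjoint, so
$$\mathcal E(f_a-f_b)=R_a+R_b+2\sum_{u\in B(a,\delta),\,v\in B(b,\delta)}w(u,v)f_a(u)f_b(v).$$
Fix a ball $B'\subset\mathcal X\cap B(a,\|a-b\|/2)$ that does not contain $a$. Let $\sigma$ be the number of vertices in $B(b,\delta)$ divided by the number in $B'$. Then $\sigma\to0$ in probability.

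For large $n$, each $u\in B(a,\delta)$ is closer to every point of $B'$ than to any point of $B(b,\delta)$. So the sum above is at most $\sigma R_b\sum_{u}\sum_{v\in B'}w(u,v)f_a(u)$, which is at most $\sigma R_b$ by Proposition 2.1(ii). Using $f_a-f_b$ as a test function gives
$$R\ge(R_a+R_b)/(1+2\sigma).\tag{9}$$

*Upper bound.* By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded. The indicator of $a$ shows that $R_a\ge1/(D_a+1)$. If $\lambda\to\infty$, the claim therefore follows from (2) and Theorem 3.1(i).

Let $\lambda$ be bounded, so that $\beta\ge c$. Fix a large constant $M$ and put
$$s=Mn^{-1/N},\qquad L=\lfloor\delta/(2\sqrt Ns)\rfloor,\qquad\Lambda_a=\{z:|z-z_a|\le L\}.$$
The cells of $\Lambda_a$ lie in $B(a,\delta)$. By hypothesis, $L\to\infty$ and $\beta=o(\log L)$. In particular, edges of length $O(s)$ have weight $L^{-o(1)}$.

Call a cell of $\Lambda$ good if it contains a sample point. Then (4) holds with $\eta=e^{-cM^N}$. Call an edge *long* if its length exceeds $s\log L$. We work on the event that the following conditions hold, together with their counterparts for $b$.

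(a) The conclusion of Lemma 2.2(ii) holds, and $z_a$ is free.

(b) $\#K_z\le\log^2L$ if $|z-z_a|\le4L$, and $\#K_z<|z-z_a|/2$ otherwise.

(c) $\sum_{y\in\Lambda,\,|y-z_a|>2L}\phi(y-z_a)^2(1+V_y)^2\le L^{-1/2}$.

(d) Every cell with $|z-z_a|\le2L$ contains at most $\log L$ vertices.

(e) The long edges with an endpoint in $B(a,\delta)$ have total weight at most $1/L$.

Condition (a) fails with probability at most $C\eta^c$. The others fail with probability $o(1)$. For (b) and (d), use a union bound with Lemma 2.2(i) and with the binomial tail, respectively. For (c) and (e), use Markov's inequality: the expectations are $O(L^{2-N})$ and $O(L^Ne^{-c\log^2L})$.

Condition (b) implies that
$$\#K_z\le\log^2L\quad\text{whenever }|y-z_a|\le2L\text{ and }\#K_z\ge|y-z|.\tag{10}$$

*Step 1: every path in $\Lambda_a$ of diameter at least $\log^2L$ contains a free cell.* Suppose that some such path does not. Among the sets $\widehat K$ that meet it, choose one that is maximal under inclusion. By (10), its diameter is less than $\log^2L$. So the path has adjacent cells $y\in\widehat K$ and $y'\notin\widehat K$. Necessarily $y\in K$, and $y'$ is good.

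Since $y'$ is not free, it lies in a finite component of $\mathbb Z^N\setminus K'$ for another bad cluster $K'$. The connected set $K\cup\{y'\}$ avoids $K'$, so it lies in that component. The complement of $\widehat{K'}$ is then an infinite connected set that avoids $K$. Thus $\widehat K\subsetneq\widehat{K'}$, a contradiction.

Applying this in disjoint shells around $z_a$, we see that every path from $z_a$ to distance $L$ contains at least $L/(2\log^2L)$ distinct free cells of $\Lambda_a$.

*Step 2: the potential is nearly constant on most free cells.* Let $f$ be the potential between $a$ and $b$, normalized so that $\mathcal E(f)=1$ and $0=f(b)\le f\le f(a)=\sqrt R$. Put $Q_y^+=B(sy,2\sqrt Ns)$. This ball contains the cells adjacent to $y$ and all points within distance $\sqrt Ns$ of $Q_y$.

For $y\in\Lambda$, let $\omega(y)$ be the oscillation of $f$ over the vertices in $Q_y^+$. Put $\omega(y)=0$ if there are no such vertices or if $y\notin\Lambda$. Then $\|\omega\|_2\le L^{o(1)}$. Choosing one vertex in each cell of the path in (5), we obtain
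$$|f(u)-f(u')|\le H(x)+H(x')\tag{11}$$
for all free $x\in\Lambda_a$, $x'\in\Lambda_b$ and all vertices $u\in Q_x^+$, $u'\in Q_{x'}^+$.

By (10), $V_y\le L^{o(1)}$ for $|y-z_a|\le2L$. For the other $y$ and for $x\in\Lambda_a$, we have $\phi(y-x)\le C\phi(y-z_a)$. So (c) and Cauchy–Schwarz give
$$H(x)\le L^{o(1)}\big((\phi*\omega)(x)+L^{-1/4}\big),\qquad x\in\Lambda_a .$$
Because $N\ge3$, the norm $\|\phi\|_{5/3}$ on $\mathbb Z^N$ is finite. Young's inequality gives $\|\phi*\omega\|_{10}\le C\|\omega\|_2\le L^{o(1)}$. In particular, (11) implies $R\le L^{o(1)}$.

Put $\tau=L^{-1/30}$. At most $L^{1/3+o(1)}$ cells $x\in\Lambda_a$ have $H(x)>\tau$. Call $x\in\Lambda_a\cup\Lambda_b$ *calm* if it is free and $H(x)\le\tau$. By Step 1, every path from $z_a$ to distance $L$ contains at least $\sqrt L+1$ calm cells of $\Lambda_a$.

Let $c_a$ be the maximum of $f$ over the vertices in the balls $Q_x^+$ with $x\in\Lambda_a$ calm. Let $c_b$ be the corresponding minimum for $\Lambda_b$. By (11), $c_a-c_b\le2\tau$.

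*Step 3: a cutoff that changes only across calm cells.* Put $g=(f-c_a)_+$. Let $J(z)$ be the least number of calm cells of $\Lambda_a$ on a path from $z_a$ to $z$, not counting the first cell. Define
$$\chi(u)=\big(1-J(z_u)/\sqrt L\big)_+ .$$
Then $\chi(a)=1$, the function $\chi$ vanishes outside the cells of $\Lambda_a$, and $|\chi(u)-\chi(v)|\le|z_u-z_v|/\sqrt L$.

If $\chi(u)\ne\chi(v)$, the segment $[u,v]$ contains a point $q$ of a calm cell $x\in\Lambda_a$. Label the endpoints so that $\|u-q\|\le\|v-q\|$. We claim that
$$w(u,v)g(u)^2\le\sum_{u'}w(u,u')(g(u)-g(u'))^2.\tag{12}$$
If $\|u-q\|\le\sqrt Ns$, then $u\in Q_x^+$ and $g(u)=0$. Otherwise, take a vertex $u'\in Q_x$. It has $g(u')=0$ and $\|u-u'\|\le2\|u-q\|\le\|u-v\|$, so $w(u,u')\ge w(u,v)$. This proves (12).

By (d), each vertex lies on at most $L^{o(1)}$ edges that are not long and along which $\chi$ changes. We use (12) for these edges, and (e) with $g^2\le R$ for the long ones. With the labeling above, this gives
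$$\sum_{\{u,v\}}w(u,v)g(u)^2(\chi(u)-\chi(v))^2\le L^{-1+o(1)}\mathcal E(g)+R/L\le L^{-1+o(1)}.$$
Let $\mathcal E_a$ be the part of $\mathcal E(f)$ carried by edges with an endpoint in $B(a,\delta)$. The identity
$$(\chi g)(u)-(\chi g)(v)=\chi(v)(g(u)-g(v))+g(u)(\chi(u)-\chi(v))$$
now yields $\mathcal E(\chi g)^{1/2}\le\mathcal E_a^{1/2}+o(1)$. Since $\chi g$ is a test function for $R_a$,
$$f(a)-c_a\le\sqrt{R_a}\,\big(\mathcal E_a^{1/2}+o(1)\big).$$
The same argument for $(c_b-f)_+$ gives $c_b-f(b)\le\sqrt{R_b}\,(\mathcal E_b^{1/2}+o(1))$.

Edges that join the two balls are long, so $\mathcal E_a+\mathcal E_b\le1+R/L=1+o(1)$. Adding the two inequalities and using Cauchy–Schwarz, we get
$$\sqrt R\le(1+o(1))\sqrt{R_a+R_b}+2\tau.$$
Finally, $1/R_a\le D_a+1$ has bounded expectation, so $\tau/\sqrt{R_a}\to0$ in probability. Let $n\to\infty$ and then $M\to\infty$. ∎

The remaining proofs use two standard comparisons with Poisson processes. First, on sets within distance $O(n^{-1/N})$ of $a$ and $b$, the sample is within total variation distance $o(1)$ of independent Poisson processes with intensities $np(a)$ and $np(b)$. Second, for $\varepsilon>0$ the sample can be coupled so that, with probability tending to one, it lies between Poisson processes with intensities $(1\pm\varepsilon)np$.

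For $\mu>0$, add the origin to a Poisson process of intensity $\mu$ on $\mathbb R^N$, and give each pair of points the weight $e^{-\|u-v\|^2/2}$. The resistance from the origin to the points outside $B(0,k)$ is nondecreasing in $k$. We denote its limit by $\mathcal R_\mu$.

**Theorem 4.2 (Limit of the resistance distance at the first threshold).** *Let $N\ge3$ and $nh^N\to\lambda_0\in(0,\infty)$. Then*
$$nr_{n,h}(a,b)\longrightarrow(2\pi)^{N/2}\lambda_0\big(\mathcal R_{\lambda_0p(a)}+\mathcal R'_{\lambda_0p(b)}\big)\quad\text{in distribution,}$$
*where the two terms come from independent Poisson processes. Both are almost surely finite and are not constant.*

The limit is now random, but it still depends on the density only through $p(a)$ and $p(b)$.

*Proof.* Fix $k$. The conductance $1/R_a^{kh}$ is a minimum of energies of functions with values in $[0,1]$. Deleting the edges from $B(a,kh)$ to the complement of $B(a,k'h)$ therefore changes it by at most their total weight. The expectation of this weight tends to $0$ as $k'\to\infty$, uniformly in large $n$. The same is true in the Poisson network. By the first Poisson comparison, $(R_a^{kh},R_b^{kh})$ converges in distribution to the pair of independent Poisson resistances at radius $k$.

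By a diagonal argument, there are $k_n\to\infty$ with $\delta=k_nh\to0$ such that $(R_a^\delta,R_b^\delta)$ converges in distribution on $[0,\infty]^2$ to $(\mathcal R_{\lambda_0p(a)},\mathcal R'_{\lambda_0p(b)})$. Theorem 4.1 applies to this $\delta$, and (1) gives the stated limit.

Since $\beta$ is bounded, the function $\omega$ of Step 2 above satisfies $\|\omega\|_2\le C_M$. On event (a), inequalities (11) and (6) give $R\le C_M(S_a+S_b)$, and the right side has bounded expectation. Hence $R$ is tight, and the limits are finite by (9). Finally, $\mathcal R_\mu$ is at least the inverse degree of the origin, which is an unbounded random variable. So $\mathcal R_\mu$ is not constant. ∎

It remains to treat $nh^N\to0$. The *$t$-graph* on a point set joins the points at distance at most $t$. Let $t_c\in(0,\infty)$ be the critical value of $t$ for an infinite component on a Poisson process of intensity $1$. We use two facts about the $t$-graph on a Poisson process of intensity $\mu$ (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10).

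(P1) If $\mu t^N<t_c^N$, the component of a point added at the origin has diameter greater than $k$ with probability at most $Ce^{-ck}$.

(P2) Let $\mu t^N>t_c^N$ and $\theta\in(0,1)$. With probability tending to one as $M\to\infty$, the $t$-graph on the points in a cube of side $M$ has exactly one component of diameter at least $\theta M$.

Let $\xi$ be the infimum of all $t$ for which the origin, added to a Poisson process of intensity $1$, lies in an infinite component. Then $t_c\le\xi<\infty$ almost surely, and $\mathbb P(\xi<t)>0$ for $t>t_c$. With an independent copy $\xi'$, put
$$T=\max\{\xi\,p(a)^{-1/N},\ \xi'p(b)^{-1/N}\},\qquad p_0=\min\{p(a),p(b)\}.$$
The level at which $a$ and $b$ merge in the cluster tree of $p$ is
$$m=\sup\big\{\mu:\ a,b\text{ lie in one component of }\{x\in\mathcal X:p(x)\ge\mu\}\big\}\in(0,p_0].$$

**Theorem 4.3 (Limit of the resistance distance for very small bandwidths).** *Let $N\ge3$, $nh^N\to0$ and $(\log n)/\beta\to\kappa\in[0,\infty]$. Put*
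$$\Theta=t_c^2\,m^{-2/N}-(1-2/N)\,\kappa\in[-\infty,\infty).$$

(i) *We have $\beta^{-1}\log\big(nr_{n,h}(a,b)\big)\to\max\{T^2,\Theta\}$ in distribution.*

(ii) *For every sequence $\delta\to0$ and every $A>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(R>A(R_a^\delta+R_b^\delta)\big)\ge\mathbb P(T^2<\Theta).$$
*The right side is positive if $\Theta>t_c^2p_0^{-2/N}$.*

The term $T^2$ is the cost of leaving the neighborhoods of $a$ and $b$. The term $\Theta$ is the cost of crossing the valley between them, reduced by a factor $n^{1-2/N}$ in the resistance that comes from parallel routes.

Part (ii) shows that the range of Theorem 4.1 is optimal. If $hn^{1/N}\sqrt{\log n}$ does not tend to infinity, then $\kappa<\infty$ along a subsequence. Locality then fails for every density with $t_c^2(m^{-2/N}-p_0^{-2/N})>(1-2/N)\kappa$.

*Proof.* We measure edge lengths and component diameters by $l(u,v)=n^{1/N}\|u-v\|$, and intensities in the same unit. Then $w=e^{-\beta l^2}$ and $\beta\to\infty$. Since $\log\lambda=o(\beta)$, it suffices to study $\beta^{-1}\log R$.

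Let $F_M(t)$ be the event that, in the $t$-graph on all vertices, each of $a$ and $b$ is connected to a vertex at $l$-distance greater than $M$ from it. By the first Poisson comparison,
$$\mathbb P(T<t)\le\lim_{M\to\infty}\lim_{n\to\infty}\mathbb P(F_M(t))\le\mathbb P(T\le t).$$

*Step 1: the local lower bound.* If $F_M(t)$ fails, the component of $a$ or of $b$ stays within $l$-distance $M$ of that point. Its indicator function gives
$$1/R\le e^{-(\beta-1)t^2}\sum_{u,v}e^{-l(u,v)^2},$$
where $u$ ranges over the vertices within $l$-distance $M$ of $a$ or $b$, and $v$ over all vertices. The sum has bounded expectation. Letting $M\to\infty$ and varying $t$, we obtain for every real $x$
$$\liminf\mathbb P(\beta^{-1}\log R>x)\ge\mathbb P(T^2>x).\tag{13}$$

*Step 2: the lower bound from the valley.* We show that
$$\mathbb P(\beta^{-1}\log R>x)\to1\quad\text{for every }x<\Theta.\tag{14}$$
If $\kappa=\infty$ there is nothing to prove. If $m=p_0$, then $\Theta\le T^2$ and (13) suffices. So let $\kappa<\infty$ and $m<p_0$.

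Fix $0<t<t_cm^{-1/N}$, and choose $m<\mu_1<\mu_2<p_0$ with $\mu_2t^N<t_c^N$. The points $a$ and $b$ lie in different components of the compact set $\{p\ge\mu_1\}$. So this set is a disjoint union of compact sets $W_a\ni a$ and $W_b\ni b$. Choose a Lipschitz function $g$ that equals $1$ in a neighborhood of $W_a$ and $0$ in a neighborhood of $W_b$.

By the second Poisson comparison, with probability tending to one the sample points outside $W_a\cup W_b$ are contained in a Poisson process of intensity $\mu_2$. By (P1) and a first moment bound, with probability tending to one all components of their $t$-graph have diameter at most $C\log n$. On each such component, let $f$ be the value of $g$ at one of its points. On $W_a\cup W_b$, put $f=g$.

For large $n$, the function $f$ is constant along every edge with $l\le t$. Along every other edge, $|f(u)-f(v)|\le Cn^{-1/N}(l(u,v)+\log n)$. Hence
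$$1/R\le\mathcal E(f)\le Ce^{-(\beta-1)t^2}n^{-2/N}\log^2n\sum_{\{u,v\}}(1+l(u,v))^2e^{-l(u,v)^2}.$$
The sum has expectation $O(n)$, and $\log\log n=o(\beta)$. Letting $t\uparrow t_cm^{-1/N}$ proves (14).

*Step 3: an upper bound with two edge lengths.* Fix $t>t_cp_0^{-1/N}$, and fix $t'\ge t$ with $t'>t_cm^{-1/N}$. Choose $\mu'<m$ and $\mu\in[\mu',p_0)$ such that $\mu t^N>t_c^N$ and $\mu'(t')^N>t_c^N$.

Some connected subset of $\{p>\mu'\}$ contains $a$ and $b$. Since the boundary of $\mathcal X$ is Lipschitz, each point of this subset has a relatively open neighborhood in $\{p>\mu'\}$ whose intersection with the interior of $\mathcal X$ is connected and dense in it. The union of these intersections is open and connected. We can therefore choose the set $U$ of Lemma 2.2 as a thin neighborhood of a curve from $a$ to $b$, with $p>\mu'$ on $\overline U$. Choose $\rho_1$ so that $B(a,2\rho_1)$ and $B(b,2\rho_1)$ lie in $U\cap\{p>\mu\}$.

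Take homogeneous Poisson processes $\Pi_{\mu'}\subset\Pi_\mu$ with the indicated intensities. By the second Poisson comparison and thinning, we may assume, with probability tending to one, that the sample contains the points of $\Pi_{\mu'}$ in a neighborhood of $\overline U$ and those of $\Pi_\mu$ in the two balls.

Let $s=Mn^{-1/N}$ with $M\ge4t$ large, and let $\widetilde Q_z$ be the union of $Q_z$ and its adjacent cells. Call a component *large* if its diameter is at least $M/2$. Call $z$ *$(\mu,t)$-regular* if the $t$-graph on $\Pi_\mu\cap Q_z$ has a large component and the $t$-graph on $\Pi_\mu\cap\widetilde Q_z$ has only one. A cell of $\Lambda$ is *near* if its center is within $\rho_1$ of $a$ or $b$, and *far* otherwise.

- A near cell is good if it is $(\mu,t)$-regular and $(\mu,t')$-regular. We pick a vertex $v_z$ in a large component of the $t$-graph on $\Pi_\mu\cap Q_z$.
- A far cell is good if it is $(\mu',t')$-regular. We pick $v_z$ in a large component of the $t'$-graph on $\Pi_{\mu'}\cap Q_z$.

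By (P2) and independence on disjoint sets, (4) holds with $\eta\to0$ as $M\to\infty$.

Let $z,z'\in\Lambda$ be adjacent and good. If both are near, $v_z$ and $v_{z'}$ are joined inside $\widetilde Q_z$ by edges with $l\le t$. If both are far, they are joined there by edges with $l\le t'$. The latter also holds if $z$ is near and $z'$ is far, because both chosen components lie in the unique large component of the $t'$-graph on $\Pi_\mu\cap\widetilde Q_z$. A shortest joining path has at most $C_M$ edges, since its nonconsecutive vertices are more than $t$ apart.

Next we connect $a$ to $v_{z_a}$. By (P2) and the first Poisson comparison, the $t$-graph on all sample points in $\widetilde Q_{z_a}$ has a unique large component, except with a probability that vanishes as $n\to\infty$ and then $M\to\infty$. If $z_a$ is good, this component contains $v_{z_a}$. On $F_M(t)$ it also contains a neighbor of $a$, because a path from $a$ to $l$-distance greater than $M$ has a piece inside $\widetilde Q_{z_a}$ that starts at such a neighbor and has diameter at least $M-2t$. So $a$ is joined to $v_{z_a}$ by at most $C_M$ edges with $l\le t$. The same holds at $b$.

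Given $f$, let $\omega(z)$ be the maximum of $|f(v_z)-f(v_{z'})|$ over the good $z'\in\Lambda$ with $|z-z'|\le1$, and put $\omega=0$ on bad cells. Let $\Lambda^{\rm in}$ be the set of cells with center within $\rho_1/2$ of $a$ or $b$. Let $\mathcal E^{\rm out}$ be the energy of the edges with no endpoint within $\rho_1/4$ of $a$ or $b$. The joining paths have bounded length and bounded overlap, so
$$\sum_{z\in\Lambda^{\rm in}}\omega(z)^2\le C_Me^{\beta t^2}\mathcal E(f),\qquad\sum_{z\in\Lambda\setminus\Lambda^{\rm in}}\omega(z)^2\le C_Me^{\beta(t')^2}\mathcal E^{\rm out}(f).$$
The sum $S_a$ in (6) has bounded expectation. Its part outside $\Lambda^{\rm in}$ has expectation at most $Cs^{N-2}=C_Mn^{-(1-2/N)}$. Apply (5) with $x=z_a$ and $x'=z_b$, and use Cauchy–Schwarz separately on the two parts. We obtain, simultaneously for all $f$,
$$(f(a)-f(b))^2\le Y_n\Big(e^{\beta t^2}\mathcal E(f)+n^{-(1-2/N)}e^{\beta(t')^2}\mathcal E^{\rm out}(f)\Big),\tag{15}$$
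where $\mathbb EY_n\le C_M$. This holds on an event of probability at least $\mathbb P(T<t)-\varepsilon_M-o(1)$, with $\varepsilon_M\to0$ as $M\to\infty$.

*Step 4: conclusion.* Let $x>\max\{t_c^2p_0^{-2/N},\Theta\}$. Take $t$ with $t_c^2p_0^{-2/N}<t^2<x$, and put $t'=\max\{t,\ t_cm^{-1/N}+\varepsilon\}$. For small $\varepsilon$ we have $(t')^2-(1-2/N)\kappa<x$. Use (15) with $\mathcal E^{\rm out}\le\mathcal E$, then let $M\to\infty$ and $t^2\uparrow x$. This gives
$$\liminf\mathbb P(\beta^{-1}\log R<x)\ge\mathbb P(\max\{T^2,\Theta\}<x).$$
For all other $x$ the right side is zero. Together with (13) and (14), this proves (i).

For (ii), we may assume $\Theta>t_c^2p_0^{-2/N}$, since otherwise $\mathbb P(T^2<\Theta)=0$. Take $t$ with $t_c^2p_0^{-2/N}<t^2<\Theta$. The unit current potentials for $R_a^\delta$ and $R_b^\delta$ have $\mathcal E^{\rm out}=0$ when $n$ is large. So (15) gives $R_a^\delta+R_b^\delta\le2Y_ne^{\beta t^2}$. Compare this with (14), then let $M\to\infty$ and $t^2\uparrow\Theta$. The resulting bound is positive because $\mathbb P(\xi<u)>0$ for every $u>t_c$. ∎

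## 5 Conclusion and future work

For a fixed pair of interior points, we have found the exact range of bandwidths in which the limit of Radl et al. (2009) holds in probability. We have also found the range for almost sure convergence, assuming for necessity in dimension $N\ge3$ that $nh^N$ is nondecreasing.

For $N\ge3$ there are two distinct thresholds. The deterministic limit breaks down at $h\asymp n^{-1/N}$. The resistance stays local until $h\asymp n^{-1/N}(\log n)^{-1/2}$, where sufficiently deep valleys of the density start to affect its leading order.

Some questions remain open. Theorem 4.3 identifies only the exponential rate of the resistance, and not its prefactor. In dimensions one and two we have not determined the limit laws when (8) fails. Finally, our results are not uniform over all pairs of vertices; for the bandwidths of Section 4, such a statement would have to account for the most isolated sample points.

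## References

V. Ambegaokar, B. I. Halperin, and J. S. Langer. Hopping conductivity in disordered systems. *Physical Review B*, 4:2612–2620, 1971.

P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. *Annals of Probability*, 24:1036–1048, 1996.

P. Deheuvels. Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Sér. A*, 278:1217–1220, 1974.

L. Devroye and C. S. Penrod. The consistency of automatic kernel density estimates. *Annals of Statistics*, 12:1231–1249, 1984.

A. Faggionato. Mott's law for the v.r.h. random resistor network and for Mott's random walk. arXiv:2301.06318, 2023.

G. R. Grimmett, H. Kesten, and Y. Zhang. Random walk on the infinite cluster of the percolation model. *Probability Theory and Related Fields*, 96:33–44, 1993.

J. A. Hartigan. Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, 76:388–394, 1981.

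R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

C. Martinez-Arevalo and D. Mitsche. On the jump of the cover time in random geometric graphs. arXiv:2501.02433, 2025.

M. D. Penrose. Single linkage clustering and continuum percolation. *Journal of Multivariate Analysis*, 53:94–109, 1995.

M. D. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. *Advances in Applied Probability*, 28:29–52, 1996.

A. Radl, U. von Luxburg, and M. Hein. The resistance distance is meaningless for large random geometric graphs. NIPS Workshop on Analyzing Networks and Learning with Graphs, 2009.

F. O. Rupchin and P. J. Mucha. Effective resistances and commute times in sparse random geometric graphs. arXiv:2606.14895, 2026.

Á. Timár. Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*, 141:475–480, 2013.

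U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266, version of May 2011.

U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 15:1751–1798, 2014.
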